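# Short Proofs for the Possibilistic Semantics of Unweighted Answer Set Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rules of an answer set program can be read as constraints on possibility distributions. Bauters, Schockaert, De Cock and Vermeir showed that one such reading characterizes the answer sets of disjunctive programs. They also determined the complexity of a second reading, called weak disjunction. We give short proofs of both results in their original setting, i.e. for finite propositional programs that contain at least one atom and in which all rules are entirely certain. The support of a distribution that satisfies the constraints of a positive program is a set of worlds closed under its rules. Enlarging this set yields both directions of the characterization at once. Shrinking it yields an NP certificate for non-entailment under weak disjunction. From this certificate we obtain the upper bounds for programs with classical negation, including the $\mathsf{BH}_2$ bound for brave reasoning without negation-as-failure. Neither argument needs induction, a fixpoint operator or a translation into another logic. We also prove the matching lower bounds and the polynomial case.

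## 1 Introduction

In answer set programming (ASP), a rule allows us to accept its head once its body has been established. Bauters et al. (2013) express this in possibility theory: the head should be at least as necessary as the body, and the distributions of interest are the minimally specific ones that meet these constraints. A disjunction then has two readings. *Strong* disjunction requires one of the disjuncts to be certain, whereas *weak* disjunction only requires this of the disjunction as a whole.

As an illustration, suppose that a lamp has failed because of its bulb or its fuse, and that we order a spare part when we know which one is needed:

$$\mathit{bulb}\vee\mathit{fuse}\leftarrow\qquad\quad \mathit{order}\leftarrow\mathit{bulb}\qquad\quad \mathit{order}\leftarrow\mathit{fuse}.$$

Under weak disjunction, $\mathit{order}$ does not follow. We can see this without attempting any derivation. An agent who considers only the two worlds $\{\mathit{bulb}\}$ and $\{\mathit{fuse}\}$ possible knows the disjunction, but knows neither disjunct. This agent thus respects all three rules without knowing $\mathit{order}$. We call a set of worlds that respects the rules in this way *closed*.

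The main result of Bauters et al. (2013) has two parts, and closed sets give short proofs of both. The first part states that strong disjunction, with fully certain rules and conclusions, yields exactly the classical answer sets (their Propositions 5 and 6). We obtain both directions from a single comparison of two ordered sets, with no separate treatment of simple or normal programs.

The second part is the complexity classification of weak disjunction for unweighted programs (their Table 1). Its most notable entry is that brave reasoning without negation-as-failure is $\mathsf{BH}_2$-complete, whereas it is $\Sigma_2^P$-complete for strong disjunction (Eiter and Gottlob 1995). The difficulty is that each rule application needs an entailment test which depends on the earlier tests, so that computing the answer set gives only a $\mathsf P^{\mathsf{NP}}$ bound. We never compute it. As in the example, a small closed set certifies that a clause does not follow.

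The original development takes up pp. 1–7 and 11–15 of an online appendix, including a fixpoint and reduct theory for clausal programs. We use none of it. The only results we import are the completeness of four textbook problems. The further results of Bauters et al. on rules with weights below 1 (their Propositions 7–12) are not needed, and we do not reprove them.

Section 2 fixes the definitions and Section 3 introduces closed sets. In Section 4 we apply them to strong and weak disjunction, and in Section 5 we derive the complexity results. Section 6 credits the ideas on which we build and Section 7 concludes. The lower bounds are verified in the appendix.

## 2 Background

We recall the definitions of Bauters et al. (2013), with every rule weight equal to 1.

### 2.1 Answer Set Programming

Let $\mathcal A$ be a finite set of atoms. A *literal* is an atom $a$ or its classical negation $\neg a$, where $\neg\neg a=a$. A *clause* is a finite disjunction of literals, and $\bot$ is the empty clause. A *program* is a finite set of rules

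$$e_0;\dots;e_k\leftarrow e_{k+1},\dots,e_m,\ \mathit{not}\ e_{m+1},\dots,\mathit{not}\ e_n$$

where the $e_i$ are clauses. The part to the left of the arrow is the *head* and the part to the right is the *body*. A rule with an empty body is a *fact*. A program is

- *positive* if $\mathit{not}$ does not occur in it;
- *clausal* if $k=0$ in every rule;
- *disjunctive* if all $e_i$ are literals, except that a head may consist of $\bot$ alone.

Constraint rules, i.e. rules with head $\bot$, are thus allowed throughout. For a set $J$ of clauses, the *reduct* $P^J$ is obtained by deleting each rule that contains $\mathit{not}\ e$ for some $e\in J$, and erasing all expressions $\mathit{not}\ e$ from the other rules.

Let $P$ be a disjunctive program, and let $\mathit{Lit}_P$ consist of its atoms and their negations. A *model* of a reduct $Q$ of $P$ is either $\mathit{Lit}_P$ itself, or a consistent set $I\subseteq \mathit{Lit}_P$ that contains a head literal of every rule of $Q$ whose body is contained in $I$. A set $M$ is an *answer set* of $P$ if it is a minimal model of $P^M$.

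We assume that $P$ contains at least one atom, so that $\mathit{Lit}_P$ is inconsistent. This is implicit in the convention that $\mathit{Lit}_P$ represents contradiction.

### 2.2 Possibilistic Logic

A *world* is a subset of $\mathcal A$, read as a truth assignment. For a set $E$ of clauses, $[E]$ is the set of worlds that satisfy all of $E$. A set $W$ of worlds *entails* a clause $e$, written $W\models e$, if all its members satisfy $e$. In particular, $W\models\bot$ iff $W=\emptyset$.

A *possibility distribution* $\pi$ maps worlds to $[0,1]$. Distributions are ordered pointwise. We write $\operatorname{supp}\pi=\{\omega\mid\pi(\omega)>0\}$, and $\mathbf 1_W$ for the characteristic function of $W$. The *necessity* of a clause is $N_\pi(e)=1-\max\{\pi(\omega)\mid\omega\not\models e\}$, with $\max\emptyset=0$. Hence

$$N_\pi(e)=1\iff\operatorname{supp}\pi\models e,\tag{1}$$

and $N_\pi$ takes only the values 0 and 1 when $\pi=\mathbf 1_W$.

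### 2.3 Rules as Constraints

Let $V$ be a *guess* that assigns a degree in $[0,1]$ to at least those clauses that occur under $\mathit{not}$ in $P$. Each rule imposes the constraint

$$\max_{0\le i\le k}N_\pi(e_i)\ \ge\ \min\bigl(1,\,N_\pi(e_{k+1}),\dots,N_\pi(e_m),\,1-V(e_{m+1}),\dots,1-V(e_n)\bigr).\tag{2}$$

A distribution that satisfies all these constraints is a *possibilistic model*. The maximal ones are called *minimally specific*, and they form the set $S(P,V)$. For a positive program $Q$ the guess plays no role and we write $S(Q)$.

Suppose that $V$ is the characteristic function of a set $J$. The right-hand side of (2) is then 0 for the rules deleted in $P^J$, and all terms $1-V(e_i)$ equal 1 for the other rules. Therefore

$$S(P,V)=S(P^J).\tag{3}$$

Under weak disjunction, an *answer set* of a clausal program $P$ is a distribution $\pi=\mathbf 1_W$ such that $\pi\in S(P,N_\pi)$. We identify it with $W$ and call it *consistent* if $W\neq\emptyset$.

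### 2.4 Complexity Theory

We consider three problems for a clausal program $P$ and a clause $e$, taking $\mathcal A$ to be the atoms of the input. *Existence* asks whether $P$ has a consistent answer set. *Brave* and *cautious reasoning* ask whether some, respectively every, consistent answer set entails $e$.

The class $\mathsf{BH}_2$ consists of the intersections of an $\mathsf{NP}$ language with a $\mathsf{coNP}$ language. Furthermore, $\Sigma_2^P=\mathsf{NP}^{\mathsf{NP}}$ and $\Pi_2^P=\mathsf{co}\Sigma_2^P$. For the lower bounds we use the following complete problems, where $F$ and $G$ are finite sets of clauses.

- **$\mathsf P$**, under logspace reductions: is an atom $q$ derivable by forward chaining from given rules $a_0\leftarrow a_1,\dots,a_m$ over atoms (Dantsin et al. 2001)?
- **$\mathsf{NP}$**: is $F$ satisfiable (Papadimitriou 1994)?
- **$\mathsf{BH}_2$**: given $F$ and $G$ over disjoint atoms, is $F$ satisfiable and $G$ unsatisfiable (Papadimitriou 1994)?
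- **$\Sigma_2^P$**: given $G$ and a set $X$ of atoms, is $\sigma\cup G$ unsatisfiable for some assignment $\sigma$ to $X$? Here an *assignment* consists of exactly one of $x,\neg x$ for each $x\in X$. This is the validity problem for $\exists\forall$ formulas with a matrix in disjunctive normal form (Wrathall 1976).

## 3 Characterizing Possibilistic Models by their Supports

We first remove the degrees from the problem.

**Definition 1.** Let $Q$ be a positive program. A set $W$ of worlds is *closed* under $Q$ if, whenever $W$ entails every clause in the body of a rule, it entails some clause in the head of that rule.

**Example 1.** The empty set is closed under every positive program. For the program from the introduction, $\{\{\mathit{bulb}\},\{\mathit{fuse}\}\}$ is closed. Its subset $\{\{\mathit{bulb}\}\}$ is not, as it entails $\mathit{bulb}$ but not $\mathit{order}$.

**Lemma 1.** *Let $Q$ be a positive program. If $\pi$ is a possibilistic model of $Q$, then $\operatorname{supp}\pi$ is closed. If $W$ is closed, then $\mathbf 1_W$ is a possibilistic model of $Q$.*

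*Proof.* By (1), $\operatorname{supp}\pi$ is closed exactly when, for each rule, the left-hand side of (2) is 1 if the right-hand side is 1. This condition follows from (2), and it is equivalent to (2) when both sides lie in $\{0,1\}$. ∎

## 4 Possibilistic Semantics of Disjunction

### 4.1 Strong Disjunction: Enlarging a Closed Set

The rules of a disjunctive program only test which literals are entailed. We may therefore add to a closed set all the worlds that satisfy these literals. This is all that the characterization requires.

**Proposition 1** (strong disjunction; characterization). *Let $P$ be a disjunctive program with at least one atom.*

*(a) Let $V:\mathit{Lit}_P\to[0,1]$ and $\pi\in S(P,V)$ satisfy $V(l)=N_\pi(l)\in\{0,1\}$ for all $l\in\mathit{Lit}_P$. Then $M=\{l\in \mathit{Lit}_P\mid N_\pi(l)=1\}$ is an answer set of $P$.*

*(b) Let $M$ be an answer set of $P$, let $V$ be its characteristic function and let $\pi=\mathbf 1_{[M]}$. Then $\pi\in S(P,V)$ and $N_\pi(l)=V(l)$ for all $l\in\mathit{Lit}_P$.*

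*Proof.* In both parts $V$ is the characteristic function of $M$, so that $S(P,V)=S(Q)$ for $Q=P^M$ by (3). Put $L(W)=\{l\in\mathit{Lit}_P\mid W\models l\}$. We make two observations.

(i) *$W$ is closed under $Q$ iff $L(W)$ is a model of $Q$.* For $W=\emptyset$ both statements hold. Otherwise $L(W)$ is consistent and $W\not\models\bot$, and the two definitions coincide.

(ii) *$L([I])=I$ for every model $I$.* Clearly $I\subseteq L([I])$. If $l\in\mathit{Lit}_P\setminus I$, then $I$ is consistent, and hence so is $I\cup\{\neg l\}$. Thus $[I]\not\models l$.

By (i), (ii) and Lemma 1, the map $I\mapsto\mathbf 1_{[I]}$ sends models to possibilistic models, and $\mathbf 1_{[I]}\ge\mathbf 1_{[I']}$ iff $I\subseteq I'$. Moreover, every possibilistic model $\rho$ lies below an element of the image, since $I=L(\operatorname{supp}\rho)$ is a model and $\operatorname{supp}\rho\subseteq[I]$. The maximal possibilistic models are therefore exactly the maximal elements of the image:

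$$S(P,V)=\{\mathbf 1_{[I]}\mid I\text{ is a minimal model of }P^M\}.$$

By (1) and (ii), the necessity measure of $\mathbf 1_{[I]}$, restricted to $\mathit{Lit}_P$, is the characteristic function of $I$. In (a), we thus have $\pi=\mathbf 1_{[I]}$ for a minimal model $I$ of $P^M$ that equals $M$. For (b), take $I=M$. ∎

This covers normal programs, classical negation, constraint rules and the inconsistent answer set.

### 4.2 Weak Disjunction: Shrinking a Closed Set

When each head is a single clause, there is a largest closed set. To show that it does not entail a clause, we need one counterexample to that clause and one counterexample for each rule that does not apply.

**Lemma 2.** *Let $Q$ be a positive clausal program with $|Q|$ rules, and let $W_Q$ be the union of all sets closed under $Q$.*

*(a) $W_Q$ is closed and $S(Q)=\{\mathbf 1_{W_Q}\}$.*

*(b) For every clause $e$, we have $W_Q\not\models e$ iff some closed set of at most $|Q|+1$ worlds does not entail $e$. Hence deciding $W_Q\not\models e$, given $Q$ and $e$, is in $\mathsf{NP}$.*

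*Proof.* (a) If $W_Q$ entails the body of a rule, then so does each closed set. Each closed set then entails the head, and hence so does their union $W_Q$. By Lemma 1, $\mathbf 1_{W_Q}$ is a possibilistic model, and every possibilistic model has its support in $W_Q$. So $\mathbf 1_{W_Q}$ is the greatest one.

(b) The "if" direction holds because closed sets are subsets of $W_Q$. Conversely, choose a world of $W_Q$ that falsifies $e$. For each rule whose body is not entailed by $W_Q$, also choose a world of $W_Q$ that falsifies one of its body clauses. Let $W$ be the set of chosen worlds. If $W$ entails the body of a rule, then by construction so does $W_Q$, and the head holds throughout $W_Q\supseteq W$. Hence $W$ is closed. Finally, for an explicitly listed set of worlds, closedness and entailment can be checked in polynomial time. ∎

Negation-as-failure needs no further theory. Let $D$ be the set of clauses that occur under $\mathit{not}$ in a clausal program $P$. By (1), (3) and Lemma 2(a),

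$$W\text{ is an answer set of }P\iff W=W_{P^J}\text{ for }J=\{d\in D\mid W\models d\}.\tag{4}$$

## 5 Complexity Results

Table 1 shows the classification of weak disjunction due to Bauters et al. (2013).

**Table 1.** Completeness results for unweighted clausal programs, with constraint rules allowed.

| programs | existence | brave reasoning | cautious reasoning |
|---|---|---|---|
| positive, without $\neg$ | $\mathsf P$ | $\mathsf P$ | $\mathsf P$ |
| positive | $\mathsf{NP}$ | $\mathsf{BH}_2$ | $\mathsf{coNP}$ |
| arbitrary | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Pi_2^P$ |

**Proposition 2** (weak disjunction; hardness). *Each problem in Table 1 is hard for the indicated class, even when the query is a literal.*

The proof uses one construction for each row and can be found in the appendix.

**Proposition 3** (weak disjunction; membership). *Each problem in Table 1 belongs to the indicated class, with arbitrary clauses as queries.*

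*Proof. Positive programs.* The only answer set is $W_P$. Existence is the statement $W_P\not\models\bot$. Cautious reasoning is the statement $W_P\models e$, also when $W_P=\emptyset$. Brave reasoning is their conjunction. By Lemma 2(b), these problems are in $\mathsf{NP}$, $\mathsf{coNP}$ and $\mathsf{BH}_2$, respectively.

*Arbitrary programs.* Guess $J\subseteq D$ and verify that $J=\{d\in D\mid W_{P^J}\models d\}$. By Lemma 2(b) this takes $|D|$ calls to an $\mathsf{NP}$ oracle. By (4), the sets $W_{P^J}$ for the successful guesses are exactly the answer sets. Two more calls decide whether $W_{P^J}$ entails $\bot$ and whether it entails $e$. Thus existence, brave reasoning and the complement of cautious reasoning are in $\Sigma_2^P$.

*Positive programs without $\neg$.* Start from $E=\emptyset$, and add the head of a rule to $E$ whenever $[E]$ entails its body, until nothing changes. At most $|P|$ clauses are added. Since $W_P$ is closed, each step preserves $W_P\subseteq[E]$. The final set $[E]$ is closed, so it equals $W_P$.

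It remains to test $[E]\models c$ in polynomial time for an arbitrary clause $c$. Tautologies are always entailed. Any other $c$ has a largest falsifying world, which consists of the atoms that do not occur unnegated in $c$. Since $E$ contains no $\neg$, every superset of a world in $[E]$ is in $[E]$. Hence $[E]\not\models c$ iff this one world satisfies $E$. ∎

For cautious reasoning we look for a consistent answer set that fails to entail $e$. The proof of Corollary 6 in Bauters et al. (2013) looks instead for one that entails $\neg e$. These tests differ, as the answer set of $\{a\vee b\leftarrow\}$ entails neither $a$ nor $\neg a$. The statement of that corollary is correct, by Propositions 2 and 3.

## 6 Related Work

The results proved above are not new, and the tools have well-known ancestors. Our contribution is the direct route from the constraints to both results. We discuss the semantic and the computational side in turn. The comparison concerns the machinery that each approach requires. We have not made a line-by-line comparison with the online appendix of Bauters et al. (2013), whose page numbers we take from their main text, or with the proofs in the other works cited here.

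### 6.1 Epistemic Characterizations of Answer Sets

The reading of rules as constraints was introduced for normal programs by Bauters et al. (2010), and the two forms of disjunction by Bauters et al. (2011). Passing from a set of formulas to the greatest distribution that makes them certain is a basic construction of possibilistic logic (Dubois et al. 1994). The maps $L$ and $[\cdot]$ in Proposition 1 form the usual Galois connection between theories and models.

Closest to Section 4.1 are the logic of minimal belief and negation as failure (Lifschitz 1994), where answer sets correspond to maximal sets of worlds, and generalized possibilistic logic (Dubois et al. 2012, 2017), where an intermediate certainty level replaces the guess. To obtain Proposition 1 from either, one needs the embedding theorem for that logic, together with an argument relating its models to the $[0,1]$-valued solutions of (2). Here only the latter step remains, as Lemma 1, and observations (i) and (ii) take the place of the embedding theorem.

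### 6.2 Complexity of Rules over Formulas

Programs built from clauses or other formulas were studied by Marek et al. (1995). Rosati (1999) proved $\Pi_2^P$-completeness of entailment for the flat fragment of Lifschitz's logic, which covers rules over arbitrary propositional formulas. A second-level bound of this kind does not by itself give the second row of Table 1. We proceed in the opposite direction, and obtain the second-level bounds from the first-level certificate.

The two ideas in Lemma 2 come from modal logic. Taking the union of all epistemic models is the approach of Halpern and Moses (1985) to minimal knowledge. Keeping one counterexample for each unknown formula is the small model argument for S5 of Ladner (1977). Small models also underlie the $\mathsf{NP}$ bound for satisfiability in generalized possibilistic logic (Dubois et al. 2017). In combination, the first idea removes the test for minimal specificity and the second removes the exponential size of a distribution.

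The polynomial algorithm in Proposition 3 is that of Bauters et al. (2013). The reductions in the appendix are standard, and we claim no novelty for them. In particular, the last one is theirs, with $q\leftarrow\mathit{not}\ q$ in place of a constraint rule, and it follows the pattern known from default logic (Gottlob 1992).

## 7 Conclusions

For positive programs with entirely certain rules, minimally specific distributions can be studied through closed sets of worlds, and negation-as-failure with a Boolean guess reduces to this case. Enlarging a closed set to all worlds that satisfy its literals gives the characterization of classical answer sets. Shrinking the largest closed set to a few counterexamples gives the upper bounds for weak disjunction with classical negation. In particular, brave reasoning for a positive clausal program amounts to two independent questions: whether some small closed set is nonempty, and whether every small closed set entails the query.

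## Appendix: Proof of Proposition 2

**Positive programs without $\neg$.** Let $P$ consist of rules $a_0\leftarrow a_1,\dots,a_m$ over atoms. The procedure in the proof of Proposition 3 is then ordinary forward chaining. So $W_P\ne\emptyset$, and $q$ is a brave, or equivalently a cautious, consequence iff it is derivable. After adding $\bot\leftarrow q$, the same procedure shows that a consistent answer set exists iff $q$ is not derivable. As $\mathsf P$ is closed under complement, all three problems are $\mathsf P$-hard.

**Positive programs.** We identify a set $E$ of clauses with the program of facts $\{c\leftarrow\ \mid c\in E\}$. Its closed sets are the subsets of $[E]$, so $W_E=[E]$.

Given clause sets $F$ and $G$ and a fresh atom $q$, put $G_q=\{c\vee q\mid c\in G\}$. The worlds in $[F\cup G_q]$ are those that satisfy $F$ and $q$, together with those that satisfy $F\cup G$ and $\neg q$. Hence

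$$\begin{aligned}[F\cup G_q]\neq\emptyset&\iff F\text{ is satisfiable},\\ [F\cup G_q]\models q&\iff F\cup G\text{ is unsatisfiable}.\end{aligned}\tag{5}$$

Now let $F$ and $G$ have disjoint atoms, and consider the program $F\cup G_q$. It has a consistent answer set iff $F$ is satisfiable. The atom $q$ is a brave consequence iff $F$ is satisfiable and $G$ is not. It is a cautious consequence iff $F$ or $G$ is unsatisfiable. These conditions are $\mathsf{NP}$-hard, $\mathsf{BH}_2$-hard and $\mathsf{coNP}$-hard, respectively.

**Arbitrary programs.** Given $G$, $X$ and a fresh atom $q$, let $P$ consist of the facts $G_q$ and the rules

$$q\leftarrow\mathit{not}\ q,\qquad x\leftarrow\mathit{not}\ \neg x,\qquad \neg x\leftarrow\mathit{not}\ x\qquad(x\in X).$$

By (4), an answer set entails all facts of its own reduct. It therefore entails $q$, since otherwise $q$ would be such a fact. Likewise, for each $x\in X$, it entails $x$ if it does not entail $\neg x$. So every answer set entails $q$ and some assignment $\sigma$ to $X$.

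Consider any nonempty $W$ that entails $q$ and an assignment $\sigma$. It entails no other literal over $X$, so its reduct is the set of facts $\sigma\cup G_q$. By (4), $W$ is an answer set iff $W=[\sigma\cup G_q]$. Applying (5) with $F=\sigma$, the consistent answer sets of $P$ are therefore exactly the sets $[\sigma\cup G_q]$ for which $\sigma\cup G$ is unsatisfiable.

Each of these sets entails $q$, and none entails $\neg q$. The existence of such a $\sigma$ is thus equivalent to each of the following: $P$ has a consistent answer set; $q$ is a brave consequence; $\neg q$ is not a cautious consequence. Hence existence and brave reasoning are $\Sigma_2^P$-hard, and cautious reasoning is $\Pi_2^P$-hard. ∎
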